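# MULTI-STEP INERTIAL PROXIMAL POINT ALGORITHM WITH SIGN-CHANGING PARAMETERS: CONVERGENCE WITHOUT SUMMABILITY FOR SPLIT PROBLEMS WITH SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**KEYWORDS:** Hilbert space; Monotone operator; Proximal point; Sign-changing inertia; Split feasibility

**ABSTRACT**

We study the multi-step inertial proximal point algorithm for solvable split common solution problems with multiple output sets. A recent theorem asserts weak convergence for inverse strongly monotone operators under a bound on the inertial parameters and a summability condition on the iterates. When the operators are subdifferentials of convex functions, as in split feasibility problems, we remove the summability condition and weaken the bound to a positivity condition on a band matrix. The parameters may vary irregularly and change sign, the functions may be nonsmooth, and the objective gap is $o(1/n)$. For other inverse strongly monotone operators, we prove weak convergence under the positivity and summability conditions, provided that the parameters are nonnegative or the combined operator has a Lipschitz derivative. Some such restriction is necessary: an example in $\mathbb R^4$ satisfies all hypotheses of the earlier theorem and has unbounded iterates.

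## 1. Introduction

Let $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_N$ be real Hilbert spaces and let $M_i:\mathcal X\to\mathcal Y_i$ be bounded linear operators. Take monotone operators $F$ on $\mathcal X$ and $F_i$ on $\mathcal Y_i$, and points $h\in\mathcal X$, $h_i\in\mathcal Y_i$. The *split common solution problem with multiple output sets* (SCSP-MOS) asks for a point of

$$\mathcal S=\{x\in\mathcal X:\ h\in F(x),\ h_i\in F_i(M_ix),\ i=1,\dots,N\}.$$

We assume throughout that $\mathcal S\ne\emptyset$.

The proximal point method is due to Martinet [2]. Alvarez [3] and Alvarez and Attouch [4] added one nonnegative inertial term, and general nonnegative parameter sequences were analysed in [5], [6]. Negative parameters appear in multi-step methods [7]–[9]. In particular, Liang, Fadili and Peyré [7] allow variable parameters of either sign in minimization problems. Their convergence theorem requires finite dimension, bounded iterates and the Kurdyka–Łojasiewicz property.

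Following the inertial methods of [10], [11], Phan [1] proposed an $m$-step method for the SCSP-MOS with parameters $\alpha_{j,n}\in(-1,1)$, recalled as Algorithm 3.2 below. Put $\overline\alpha_j=\sup_n|\alpha_{j,n}|$ and $\mu_n=\max_j|\alpha_{j,n}|$. Theorem 3.3 of [1] asserts weak convergence for inverse strongly monotone operators under the conditions

$$\text{(C1)}\quad \sum_{j=1}^m\overline\alpha_j<1,\qquad\qquad \text{(C2)}\quad \sum_{n}\mu_n\sum_{j=1}^m\|x_{n+1-j}-x_{n-j}\|^2<\infty .$$

Condition (C2) involves the unknown iterates. Moreover, the step after inequality (11) of [1] uses $[\alpha a]_+\le|\alpha|[a]_+$, which fails when $\alpha$ and $a$ are both negative.

We introduce a condition (C0) on the parameters that is strictly weaker than (C1), and obtain three results.

1. If $F$ and the $F_i$ are subdifferentials, then (C0) alone gives weak convergence and an $o(1/n)$ rate (Theorem 3.3). Neither (C2), inverse strong monotonicity, nor a sign condition is needed.
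2. For inverse strongly monotone operators, (C0) and (C2) give weak convergence if the parameters are nonnegative or the combined operator has a Lipschitz derivative (Theorem 3.6).
3. Without an additional hypothesis, the theorem of [1] is false, even for $m=1$ (Example 3.9).

The first result is the main one. We know of no earlier convergence theorem for general convex functions with arbitrary sign-changing inertia, even when $m=1$ and $\sup_n|\alpha_{1,n}|<1$. The difficulty is that the weights in the usual Lyapunov argument may be negative. We overcome it by proving that the subgradients along the orbit have finite total variation.

## 2. Preliminaries

We write $a\lesssim b$ for $a\le Cb$ with a constant $C$ that may change from line to line. Intervals are intervals of integers.

**Definition 2.1.** An operator $F:\mathcal X\to\mathcal X$ is *$\gamma$-inverse strongly monotone*, where $\gamma>0$, if $\langle F(x)-F(y),x-y\rangle\ge\gamma\|F(x)-F(y)\|^2$ for all $x,y$.

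**Lemma 2.2.** The following facts are standard; see [12] for (i)–(iii) and [13] for (iv).

(i) (Opial) Suppose that $\lim\|x_n-s\|$ exists for each $s$ in a nonempty set $\mathcal S$, and that all weak cluster points of $\{x_n\}$ lie in $\mathcal S$. Then $\{x_n\}$ converges weakly to a point of $\mathcal S$.

(ii) Continuous monotone operators on $\mathcal X$ and subdifferentials of proper lower semicontinuous convex functions are maximal monotone. If $G$ is maximal monotone, $g_n\in G(x_n)$, $g_n\to0$ and $x_n\rightharpoonup x$, then $0\in G(x)$.

(iii) If $\varphi$ is convex and $\nabla\varphi$ is $\gamma$-inverse strongly monotone, then
$$\varphi(x)-\varphi(s)-\langle\nabla\varphi(s),x-s\rangle\ge\tfrac\gamma2\|\nabla\varphi(x)-\nabla\varphi(s)\|^2.$$

(iv) (Kirszbraun) A nonexpansive map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.

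For a real or vector sequence $\{\xi_n\}_{n\ge1-m}$, define

$$(B\xi)_n=\xi_n-\sum_{j=1}^m\alpha_{j,n-1}\xi_{n-j},\qquad n\ge1 .$$

Our condition on the parameters is the following.

**(C0)** The array $\{\alpha_{j,n}\}$ is bounded, and there is $c>0$ such that $\sum_{n\ge1}\xi_n(B\xi)_n\ge c\sum_{n\ge1}\xi_n^2$ for every finitely supported real sequence that vanishes for $n\le0$.

By the Cauchy–Schwarz inequality, (C1) implies (C0) with $c=1-\sum_j\overline\alpha_j$.

**Lemma 2.3.** *Assume (C0).*

*(i) For every real or vector sequence $\xi$ and all $0\le a<b$,*
$$\frac c2\sum_{a<n\le b}\|\xi_n\|^2\le\sum_{a<n\le b}\langle(B\xi)_n,\xi_n\rangle+C\sum_{a-m<n\le a}\|\xi_n\|^2. \tag{1}$$

*(ii) There are bounded real sequences $u,t$, with $u_n=0$ for $n\le0$, such that*
$$(Bu)_n=1,\qquad t_n=1+\sum_{j=1}^m\alpha_{j,n+j-1}t_{n+j}\qquad(n\ge1). \tag{2}$$
*There are $\kappa\in(0,1]$ and an integer $L\ge1$ such that $\sum_{n\in I}u_n\ge\kappa|I|$ and $\sum_{n\in I}t_n\ge\kappa|I|$ for every finite interval $I$ of positive integers with $|I|\ge L$. If all $\alpha_{j,n}\ge0$, then $t_n\ge1$.*

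*Proof.* (i) Condition (C0) extends to vector sequences by taking coordinates. Apply it to the sequence that equals $\xi_n$ on $(a,b]$ and vanishes elsewhere. The resulting sum differs from the middle sum in (1) only by the terms $\alpha_{j,n-1}\langle\xi_{n-j},\xi_n\rangle$ with $n-j\le a<n$. Young's inequality gives (1).

(ii) Let $(\Gamma_{n,k})_{n,k\ge1}$ be the inverse of the unit lower triangular matrix of $B$, and put $\Gamma_{n,k}=0$ for $n\le 0$. Its entries decay exponentially, as is familiar for band matrices [14]. Indeed, fix $k$ and set $T_a=\sum_{n>a}\Gamma_{n,k}^2$. For $a\ge k$, (1) gives
$$T_a\le C\sum_{a-m<n\le a}\Gamma_{n,k}^2 .$$
Thus $T_k\le C$ and $T_a\le\frac C{1+C}T_{a-m}$. Hence $|\Gamma_{n,k}|\lesssim\rho^{\,n-k}$ for some $\rho<1$ independent of $k$.

Set $u_n=\sum_k\Gamma_{n,k}$ and $t_k=\sum_n\Gamma_{n,k}$. These sequences are bounded, and (2) follows from $B\Gamma=\Gamma B=\mathrm{Id}$. The decay also gives $\sum_Iu_n-\sum_It_n=O(1)$, uniformly in $I$.

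By (1),
$$\sum_Iu_n=\sum_Iu_n(Bu)_n\ge\frac c2\sum_Iu_n^2-C.$$
Also, $1=(Bu)_n^2\lesssim\sum_{j=0}^mu_{n-j}^2$ gives $|I|\lesssim1+\sum_Iu_n^2$. The lower bounds follow for large $|I|$. Finally, nonnegative parameters give $\Gamma_{n,k}\ge0$, and $\Gamma_{k,k}=1$. □

The weights $t_n$ are a multi-step version of those in [5], [6]. In our setting they need not be positive.

## 3. Main results

We work under one of two hypotheses.

**(H1)** $F=\partial\varphi$ and $F_i=\partial\varphi_i$, where $\varphi,\varphi_i$ are proper, lower semicontinuous and convex. We put $G=\partial f$, where
$$f(x)=\varphi(x)-\langle h,x\rangle+\sum_{i=1}^N\big(\varphi_i(M_ix)-\langle h_i,M_ix\rangle\big).$$

**(H2)** $F$ and $F_i$ are $\gamma$- and $\gamma_i$-inverse strongly monotone. We put
$$G(x)=F(x)-h+\sum_{i=1}^NM_i^*\big(F_i(M_ix)-h_i\big).$$

**Remark 3.1.** In both cases $G$ is maximal monotone and $G^{-1}(0)=\mathcal S$. Under (H1), each $s\in\mathcal S$ minimizes every summand of $f$, so $\operatorname{argmin}f=\mathcal S$. Under (H2), $G$ is monotone and Lipschitz, and for $s\in\mathcal S$,
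$$\langle G(x),x-s\rangle\ge\gamma\|F(x)-h\|^2+\sum_i\gamma_i\|F_i(M_ix)-h_i\|^2. \tag{3}$$
The two definitions of $G$ agree when both hypotheses hold. Under (H2), the following is the algorithm of [1], with $h$ and the $h_i$ absorbed into $G$.

**Algorithm 3.2. Step 1.** Take real parameters $\alpha_{j,n}$ ($1\le j\le m$, $n\ge0$) and points $x_{-m},\dots,x_0\in\mathcal X$. Put $n=0$.

**Step 2.** Form $y_n=x_n+\sum_{j=1}^m\alpha_{j,n}(x_{n+1-j}-x_{n-j})$.

**Step 3.** Put $x_{n+1}=(I+G)^{-1}y_n$.

**Step 4.** Increase $n$ by one and return to Step 2.

With $d_n=x_n-x_{n-1}$ and $g_n=y_{n-1}-x_n$, the algorithm reads
$$g_n=-(Bd)_n\in G(x_n),\qquad n\ge1. \tag{4}$$

**Theorem 3.3.** *Assume (H1) and (C0). For all initial points, $\{x_n\}$ converges weakly to a point of $\mathcal S$. Moreover,*
$$f(x_n)-\min f=o(1/n),\qquad\sum_n n\big(\|d_n\|^2+\|g_n\|^2\big)<\infty,\qquad\sum_n\|g_{n+1}-g_n\|<\infty .$$
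*If (H2) also holds, then $\|F(x_n)-h\|^2+\sum_i\|F_i(M_ix_n)-h_i\|^2=o(1/n)$.*

The proof uses two lemmas. The first replaces the signed weights $t_n$ by their positive local averages. Put
$$\bar t_n=\frac1L\sum_{i=0}^{L-1}t_{n+i},\qquad\sigma_n=\frac1L\sum_{i=0}^{L-1}(L-1-i)(t_{n+i}-1).$$
If all parameters are nonnegative, take instead $\bar t_n=t_n$ and $\sigma_n=0$. In either case,
$$\bar t_n\ge\kappa,\qquad\bar t_n-t_n=\sigma_{n+1}-\sigma_n,\qquad|\sigma_n|\lesssim\sum_{i=0}^{L+m}\mu_{n+i}. \tag{5}$$

**Lemma 3.4.** *Assume (H1) or (H2), (C0), and*
$$\sum_n\mu_{n+i}\|d_n\|^2<\infty\quad\text{for every fixed integer }i. \tag{6}$$
*Fix $s\in\mathcal S$ and put $r_n=\langle g_n,x_n-s\rangle\ge0$. Suppose that numbers $\omega_n\ge0$ satisfy*
$$2|\sigma_{n+1}|\,|r_{n+1}-r_n|\le\kappa r_n+\omega_n(1+\|x_n-s\|). \tag{7}$$
*Then $\sum_{n\le T}r_n\lesssim\big(1+\sum_{n\le T}\omega_n\big)^2$, uniformly in $T$. If $\sum\omega_n<\infty$, then $\lim\|x_n-s\|$ exists.*

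*Proof.* For $n\ge0$, set
$$z_n=x_n+\sum_{j=1}^m\ \sum_{k=n-j+1}^n\alpha_{j,k+j-1}t_{k+j}d_k,\qquad\Phi_n=\|z_n-s\|^2-2\sigma_{n+1}r_{n+1}.$$
By (2) and (4), $z_n-z_{n-1}=t_n(Bd)_n=-t_ng_n$. Therefore
$$\|z_n-s\|^2-\|z_{n-1}-s\|^2\le-2t_n\langle g_n,z_n-s\rangle\le-2t_nr_n+\varepsilon_n,$$
where $\varepsilon_n=2|t_n|\|g_n\|\|z_n-x_n\|$.

By (4), condition (6) also holds with $g_n$ in place of $d_n$. It follows that $\sum\varepsilon_n<\infty$, $z_n-x_n\to0$, and
$$\Phi_n=\|x_n-s\|^2+o(1+\|x_n-s\|). \tag{8}$$
Using (5) and then (7), we obtain
$$\begin{aligned}\Phi_n-\Phi_{n-1}&\le-2\bar t_nr_n-2\sigma_{n+1}(r_{n+1}-r_n)+\varepsilon_n\\&\le-\kappa r_n+\omega_n(1+\|x_n-s\|)+\varepsilon_n.\end{aligned}\tag{9}$$

Let $\Omega=1+\sum_{n\le T}\omega_n$ and $R=1+\max_{n\le T}\|x_n-s\|$. Summing (9) and using (8) gives
$$\|x_n-s\|^2+\kappa\sum_{k\le n}r_k\lesssim\Omega R\qquad(n\le T).$$
Hence $R\lesssim\Omega$, and the first claim follows. If $\sum\omega_n<\infty$, then $\{x_n\}$ is bounded. By (8) and (9), $\Phi_n$ is bounded below and its positive increments are summable. So $\Phi_n$ converges, and so does $\|x_n-s\|$. □

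The second lemma is the main estimate. Its last stage uses Widman's hole-filling iteration [15].

**Lemma 3.5.** *Assume (H1), (C0) and $\sum\|d_n\|^2<\infty$. There is $\chi>0$ such that, for all large $T$,*
$$\sum_{n>3T}\|g_{n+1}-g_n\|^2\lesssim T^{-\chi}\sum_{n>T}\|d_n\|^2. \tag{10}$$

*Proof.* Take integers $K\ge2$, $\ell$, $R$ and $\nu$, where $\ell\ge\max\{2L,4(m+1)\}$ is even, $R\ge(2K+2)\ell$ and $\nu>2R$. Constants will not depend on $\ell,R,\nu$. They will not depend on $K$ until $K$ is fixed in Step 4.

Write $U(a,b)=\sum_{a<k\le b}u_k$, and define
$$v_n=\frac{x_n-x_{n+\ell}}{U(n,n+\ell)},\qquad e_{k,n}=d_k+u_kv_n .$$
Then
$$\sum_{n<k\le n+\ell}e_{k,n}=0,\qquad(Be_{\cdot,n})_k=v_n-g_k. \tag{11}$$
We use the quantities
$$A_n=\frac1\ell\sum_{n<k\le n+\ell}\|e_{k,n}\|^2,\qquad H_n=\sum_{k=n-m}^n\|e_{k,n}\|^2,\qquad E_n=\frac{U(n,n+\ell)}\ell\|v_n\|^2,$$
$$Y_n=\|v_{n+\ell}-v_n\|^2,\qquad Z_n=\max_{|j|\le K}\|v_{n+j\ell}-v_n\|^2 .$$
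A capital letter without a subscript denotes the sum over $n>\nu$. Put $\Delta=\sum_{|k-\nu|\le R}\|d_k\|^2$.

By Lemma 2.3 and the Cauchy–Schwarz inequality,
$$\|v_n\|^2+A_n+E_n\lesssim\frac1\ell\sum_{n<k\le n+\ell}\|d_k\|^2,\qquad\|g_n\|^2+H_n\lesssim\|v_n\|^2+\sum_{k=n-m}^n\|d_k\|^2.$$
Thus all these series converge. Moreover, the sums of $\|v_n\|^2,\|g_n\|^2,A_n,H_n,E_n,Y_n$ over $|n-\nu|\le2K\ell$ are $O(\Delta)$. We use this whenever we shift a summation index. For example, $Z_n\le K\sum_{j=-K}^{K-1}Y_{n+j\ell}$ gives
$$Z\lesssim K^2(Y+\Delta). \tag{12}$$

*Step 1: a cycle of subgradient inequalities.* Convexity gives
$$-\sum_{n<k\le n+\ell}\langle g_k,d_k\rangle\le f(x_n)-f(x_{n+\ell})\le U(n,n+\ell)\langle g_n,v_n\rangle .$$
By (11), the left side equals
$$\sum_{n<k\le n+\ell}\big(\langle(Be_{\cdot,n})_k,e_{k,n}\rangle+u_k\langle g_k,v_n\rangle\big).$$
Hence (1) yields
$$\frac c2A_n\le\frac1\ell\sum_{n<k\le n+\ell}u_k\langle g_n-g_k,v_n\rangle+\frac C\ell H_n. \tag{13}$$

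*Step 2: comparison with distant iterates.* Let $n^\pm=n\pm K\ell$ and $n\le k\le n+\ell$. The sum of $e_{i,n}$ over a block $(n+j\ell,n+(j+1)\ell]$, $|j|\le K$, equals $U(n+j\ell,n+(j+1)\ell)(v_n-v_{n+j\ell})$. Its norm is therefore $O(\ell\sqrt{Z_n})$. Any partial sum inside $(n,n+\ell]$ has norm at most $\ell\sqrt{A_n}$. Since $U(n^-,k)$ and $U(k,n^+)$ are at least $\kappa K\ell/2$, we can write
$$x_{n^-}-x_k=U(n^-,k)(v_n+w^-),\qquad x_k-x_{n^+}=U(k,n^+)(v_n+w^+),$$
where
$$\|w^\pm\|\lesssim\beta_n:=\frac{\sqrt{A_n}}K+\sqrt{Z_n}.$$
Monotonicity of $G$ now gives
$$\langle g_{n^+},v_n\rangle-C\beta_n\|g_k-g_{n^+}\|\le\langle g_k,v_n\rangle\le\langle g_{n^-},v_n\rangle+C\beta_n\|g_k-g_{n^-}\|.$$
Apply this at $k$ and at $n$. With $P_n=\langle g_{n^-}-g_{n^+},v_n\rangle$, we get
$$|\langle g_n-g_k,v_n\rangle|\le P_n+C\beta_n\big(\|g_n-v_n\|+\|g_k-v_n\|+\|g_{n^-}-v_n\|+\|g_{n^+}-v_n\|\big).$$
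By (11),
$$\|g_n-v_n\|^2\lesssim H_n,\qquad\|g_{n^\pm}-v_n\|^2\lesssim H_{n^\pm}+Z_n,\qquad\frac1\ell\sum_{n<k\le n+\ell}\|g_k-v_n\|^2\lesssim A_n+H_n.$$
Substitution in (13) gives
$$\frac c2A_n\le\|u\|_\infty P_n+C\beta_n(A_n+H_n+H_{n^-}+H_{n^+}+Z_n)^{1/2}+\frac C\ell H_n. \tag{14}$$

*Step 3: bounds for $H$ and $P$.* Let $n-\ell/2\le i<n-m$. There are at least $\ell/4$ such indices. The intervals $(i,i+\ell]$ and $(n,n+\ell]$ share at least $\ell/2$ points. Summing $e_{k,n}-e_{k,i}=u_k(v_n-v_i)$ over their intersection gives $\|v_n-v_i\|^2\lesssim A_n+A_i$. Therefore
$$H_n\lesssim A_n+A_i+\sum_{k=n-m}^n\|e_{k,i}\|^2 .$$
Average over $i$ and sum over $n>\nu$. Each pair $(k,i)$ satisfies $i<k\le i+\ell$ and occurs for at most $m+1$ values of $n$. Hence
$$H\lesssim A+\Delta. \tag{15}$$

Next, shifting indices gives
$$P=\sum_{n>\nu}\langle g_n,v_{n^+}-v_{n^-}\rangle+O(\Delta),\qquad\sum_{n>\nu}\langle v_n,v_{n^+}-v_{n^-}\rangle=O(\Delta).$$
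Subtracting and using $\|g_n-v_n\|^2\lesssim H_n$, we obtain
$$|P|\lesssim\sqrt{HZ}+\Delta. \tag{16}$$

*Step 4: absorption.* Sum (14) and use (15), (16) and the Cauchy–Schwarz inequality. This gives
$$A\lesssim\Big(\frac1K+\frac1\ell\Big)A+\sqrt{(A+\Delta)Z}+Z+\Delta .$$
The constant is independent of $K$ and $\ell$. Fix $K$ and an admissible $\ell_0$ so large that the first term on the right can be absorbed for all $\ell\ge\ell_0$. From now on we display the dependence on $\ell$. Young's inequality and (12) give
$$A(\ell)\lesssim Y(\ell)+\Delta\qquad(\ell\ge\ell_0). \tag{17}$$

*Step 5: comparison of scales.* For $J=(a,b]$ with $|J|\ge L$, write $U_J=U(a,b)>0$ and $v_J=(x_a-x_b)/U_J$. If an interval $I$ is partitioned into such intervals, then $v_I$ is the $U_J$-weighted mean of the $v_J$. Thus
$$\sum_JU_J\|v_J\|^2-U_I\|v_I\|^2=\sum_JU_J\|v_J-v_I\|^2. \tag{18}$$

First split $(n,n+2\ell]$ into halves, with weights $U',U''\ge\kappa\ell$. Then
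$$E_n(\ell)+E_{n+\ell}(\ell)-2E_n(2\ell)=\frac{U'U''}{\ell(U'+U'')}Y_n(\ell)\ge\frac\kappa2Y_n(\ell).$$
Summing gives
$$Y(\ell)\lesssim E(\ell)-E(2\ell). \tag{19}$$

Next let $\ell=2^k\ell_0$, and split $I=(n,n+\ell]$ into intervals of length $\ell_0$. We have
$$U_J\|v_J-v_I\|^2=\frac1{U_J}\Big\|\sum_{i\in J}e_{i,n}\Big\|^2\le\frac1\kappa\sum_{i\in J}\|e_{i,n}\|^2 .$$
Consequently (18) gives
$$2^{-k}\sum_{0\le j<2^k}E_{n+j\ell_0}(\ell_0)-E_n(\ell)\le\frac1\kappa A_n(\ell).$$
Summing over $n>\nu$, we find
$$W_k:=E(\ell_0)-E(2^k\ell_0)\lesssim A(2^k\ell_0)+\Delta. \tag{20}$$

By (17), (19) and (20), $W_k\le C(W_{k+1}-W_k+\Delta)$. Hence
$$W_k\le\theta W_{k+1}+\Delta,\qquad\theta=\frac C{1+C}<1,$$
as long as $(2K+2)2^k\ell_0\le R$. Also $W_k\le E(\ell_0)\lesssim\sum_{n>\nu}\|d_n\|^2$ for every $k$. Iteration gives
$$W_1\lesssim R^{-\chi'}\sum_{n>\nu}\|d_n\|^2+\Delta,\qquad\chi'=\log_2(1/\theta)>0.$$

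*Step 6: conclusion.* At the fixed scale $\ell_0$, (11) gives $\|g_{n+1}-g_n\|^2\lesssim H_n+\ell_0A_n$. By (15), (17) and (19),
$$\sum_{n>\nu}\|g_{n+1}-g_n\|^2\lesssim W_1+\Delta .$$
Take $R=\lfloor\sqrt T\rfloor$. Averaging $\Delta$ over $\nu\in[2T,3T]$ shows that some such $\nu$ has $\Delta\lesssim T^{-1/2}\sum_{n>T}\|d_n\|^2$. This proves (10) with $\chi=\frac12\min\{\chi',1\}$. □

*Proof of Theorem 3.3.* Write $f_n=f(x_n)-\min f$ and $D_T=\sum_{n>T}\|d_n\|^2$. We begin with a descent estimate of the kind used in [7]. For $n\ge2$, convexity and (4) give $f_{n-1}-f_n\ge\langle(Bd)_n,d_n\rangle$. By (1), for $1\le a\le b$,
$$f_b+\frac c2\sum_{a<n\le b}\|d_n\|^2\le\Psi_a:=f_a+C\sum_{a-m<n\le a}\|d_n\|^2 .$$
Thus $\sum\|d_n\|^2<\infty$, so (6) holds, and
$$f_T+D_T\lesssim\Psi_a\qquad(1\le a\le T). \tag{21}$$

Fix $s\in\mathcal S$. We have $r_n\ge f_n$ and
$$r_{n+1}-r_n=\langle g_{n+1}-g_n,x_n-s\rangle+\langle g_{n+1},d_{n+1}\rangle .$$
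So (7) holds with $\omega_n=C\big(\|g_{n+1}-g_n\|+\|g_{n+1}\|\|d_{n+1}\|\big)$, and the second terms are summable. Put $V_T=1+\sum_{n\le T}\|g_{n+1}-g_n\|$. Lemma 3.4 and (21) give
$$TD_T\lesssim\sum_{a\le T}\Psi_a\lesssim V_T^2. \tag{22}$$
By the Cauchy–Schwarz inequality and Lemma 3.5, for large $T$,
$$V_{6T}-V_{3T}\lesssim\big(T^{1-\chi}D_T\big)^{1/2}\lesssim T^{-\chi/2}V_{3T}.$$
Take $T=2^k$. Since $\prod_k(1+C2^{-k\chi/2})<\infty$, the sequence $V_T$ is bounded.

Hence $\sum\omega_n<\infty$, and $\lim\|x_n-s\|$ exists for every $s\in\mathcal S$. Since $g_n\to0$, Lemma 2.2(i) and (ii) give weak convergence to a point of $\mathcal S$.

By (22), $\sum\Psi_a<\infty$. Averaging (21) over $T/2<a\le T$ gives $f_T=o(1/T)$. Taking $a=T$ gives $\sum_TD_T<\infty$. Thus $\sum n\|d_n\|^2<\infty$, and (4) gives $\sum n\|g_n\|^2<\infty$. If (H2) also holds, Lemma 2.2(iii) shows that
$$\gamma\|F(x_n)-h\|^2+\sum_i\gamma_i\|F_i(M_ix_n)-h_i\|^2\le2f_n.$$
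This proves the last claim. □

We now turn to operators that need not be subdifferentials. Case (a) below contains the part of [1, Theorem 3.3] covered by the argument given there. Case (b) allows arbitrary signs and includes affine inverse strongly monotone operators.

**Theorem 3.6.** *Assume (H2), (C0) and (C2). Suppose that either*

*(a) all $\alpha_{j,n}\ge0$, or*

*(b) $G$ is Fréchet differentiable and $G'$ is Lipschitz continuous.*

*Then $\{x_n\}$ converges weakly to a point of $\mathcal S$.*

*Proof.* We first verify (6). By (C2), the vectors $b_n=y_{n-1}-x_{n-1}=d_n+g_n$ are square summable. Monotonicity gives $\|d_n\|\le\|b_n-g_{n-1}\|$. Lipschitz continuity gives $\|g_{n-1}\|\le\|g_n\|+C\|d_n\|$. Therefore
$$\|d_n\|\le\|d_{n-1}\|+\|b_n\|+\|b_{n-1}\|,\qquad\|d_{n-1}\|\lesssim\|d_n\|+\|b_n\|+\|b_{n-1}\|.$$
For fixed $i$, it follows that $\|d_n\|$ is bounded by a multiple of $\|d_{n+i}\|$ plus a square summable sequence. Since (C2) implies $\sum\mu_n\|d_n\|^2<\infty$, (6) follows.

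In case (a), $\sigma_n=0$, so (7) holds with $\omega_n=0$.

In case (b), consider the nonnegative function $r(x)=\langle G(x),x-s\rangle$. Its gradient is $G(x)+G'(x)^*(x-s)$. As $G'$ is bounded and Lipschitz,
$$\|\nabla r(x')-\nabla r(x)\|\le\Lambda(x)\|x'-x\|,\qquad\Lambda(x)=C(1+\|x-s\|).$$
The inequality $r(x-\nabla r(x)/\Lambda(x))\ge0$ then gives the classical bound $\|\nabla r(x)\|^2\le2\Lambda(x)r(x)$. Hence
$$|r_{n+1}-r_n|\le\sqrt{2\Lambda(x_n)r_n}\,\|d_{n+1}\|+\tfrac12\Lambda(x_n)\|d_{n+1}\|^2 .$$
By Young's inequality, (7) holds with $\omega_n=C|\sigma_{n+1}|\|d_{n+1}\|^2$. This sequence is summable by (5) and (6).

In both cases Lemma 3.4 shows that $\sum r_n<\infty$ and that $\lim\|x_n-s\|$ exists for each $s\in\mathcal S$. By (3), $g_n\to0$. Lemma 2.2 completes the proof. □

**Remark 3.7.** (i) Condition (C0) is strictly weaker than (C1). For constant parameters, Parseval's identity shows that it holds whenever $\sum_j\alpha_j\cos j\vartheta<1$ for all real $\vartheta$. For $\alpha_j=-(1-\frac j{m+1})$, positivity of the Fejér kernel gives $c=\frac12$, although $\sum_j|\alpha_j|=m/2$.

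(ii) Suppose that only bounds $|\alpha_{j,n}|\le\overline\alpha_j$ are prescribed. Then convergence holds for all problems satisfying (H1), all such parameters and all initial points *if and only if* $\sum_j\overline\alpha_j<1$. Sufficiency is Theorem 3.3. If the sum is at least one, choose constants $\alpha_j\in[0,\overline\alpha_j]$ with sum one. For $f=0$ on $\mathbb R$, the sequence $x_n=n$ is then an orbit.

**Remark 3.8.** Let $\mathcal C\subset\mathcal X$ and $\mathcal Q_i\subset\mathcal Y_i$ be closed convex sets. Take $\varphi=\frac12\operatorname{dist}(\cdot,\mathcal C)^2$, $\varphi_i=\frac12\operatorname{dist}(\cdot,\mathcal Q_i)^2$, $h=0$ and $h_i=0$. For a solvable *split feasibility problem with multiple output sets*, (C0) alone gives weak convergence and
$$\operatorname{dist}(x_n,\mathcal C)^2+\sum_i\operatorname{dist}(M_ix_n,\mathcal Q_i)^2=o(1/n).$$
Theorem 3.3 also covers solvable *split minimum point problems*, including the numerical example of [1].

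**Example 3.9.** *Let $m=1$ and $\frac12<\alpha<1$. There are an inverse strongly monotone operator $F$ on $\mathbb R^4$ having a zero, and periodic parameters $\alpha_{1,n}\in\{-\alpha,0,\alpha\}$, for which an orbit satisfies $\sum\|d_n\|^2<\infty$ and $\|x_n\|\to\infty$.* Thus (H2), (C1) and (C2) do not imply convergence.

We take $N=1$, $M_1=I$, $F_1=0$ and $h=h_1=0$, so that $G=F$. We prescribe the orbit and then interpolate $F$.

*The parameters.* Write $n=kp+j$ with $k\ge0$ and $1\le j\le p$. Put $\alpha_{1,n-1}=a_j$, where
$$a_1=0,\qquad a_2=-\alpha,\qquad a_3=\dots=a_p=\alpha .$$
Equation (4) becomes $g_n=a_jd_{n-1}-d_n$. Let $u_1=t_p=1$, $u_j=1+a_ju_{j-1}$ and $t_j=1+a_{j+1}t_{j+1}$. Put $U_j=u_1+\dots+u_j$. All $u_j$ are positive, $U_p=\sum_jt_j$, and
$$x_{(k+1)p}-x_{kp}=-\sum_{j=1}^pt_jg_{kp+j}. \tag{23}$$

Put $\tau=1/(1-\alpha)$. Then $U_j=\tau j+c_0+O(\alpha^j)$, with $c_0$ independent of $p$, and $t_j=\tau(1-\alpha^{p-j+1})$ for $j\ge2$. As $p\to\infty$, we have $t_1\to1-\alpha\tau<0$ and
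$$\sum_jt_jU_j=\tfrac12\tau^2p(p+1)+\tau c_0p-\alpha\tau^3p+O(1).$$
Consequently,
$$Q:=\tfrac12U_p^2-\sum_jt_jU_j=\tfrac12(3\alpha-1)\tau^3p+O(1).$$
Fix $p$ such that $t_1<0$ and $Q>0$.

*A rotating component.* For small $\lambda\in\mathbb C$, let $\zeta_{-1}=\zeta_0=1$ and
$$(1+\lambda)\zeta_j=\zeta_{j-1}+a_j(\zeta_{j-1}-\zeta_{j-2}),\qquad1\le j\le p .$$
Then $\zeta_j=1-U_j\lambda+O(\lambda^2)$. By (23), $\zeta_p=1-\lambda\sum_jt_j\zeta_j$, so
$$\log\zeta_p=-U_p\lambda-Q\lambda^2+O(\lambda^3).$$
For small real $\vartheta$, the inverse function theorem gives $\lambda$ with $\zeta_p=e^{\mathrm i\vartheta}$ and
$$\lambda=-\frac{\mathrm i\vartheta}{U_p}+\frac{Q\vartheta^2}{U_p^3}+O(\vartheta^3),\qquad\arg\zeta_j=\frac{U_j}{U_p}\vartheta+O(\vartheta^2).$$
Fix $\vartheta=2\pi/q$, with the integer $q$ so large that $\operatorname{Re}\lambda>0$ and $0<\arg\zeta_1<\dots<\arg\zeta_p=\vartheta$. Extend by $\zeta_{kp+j}=e^{\mathrm ik\vartheta}\zeta_j$. This sequence has period $qp$, and the points of one period lie on distinct rays from the origin.

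*A periodic real component.* Since $t_1<0<t_p$, there are $w_1,\dots,w_p>0$ with $\sum_jt_jw_j=0$. Put $b_{-1}=b_0=0$ and
$$b_j=b_{j-1}+a_j(b_{j-1}-b_{j-2})-w_j.$$
By (23), $b_p=0$.

*The orbit.* For $\eta\in(0,1)$ and $k_0\ge2$, put
$$\delta_k=(k+k_0)^{-2/3},\qquad\lambda_k=(k+k_0)^{-1},\qquad\Xi_k=U_p\sum_{0\le l<k}\lambda_l .$$
In $\mathbb C\times\mathbb R\times\mathbb R=\mathbb R^4$, define $x_{-1}=x_0=(\delta_{-1},0,0)$ and
$$x_n=\big(\delta_k\zeta_n,\ \eta\delta_kb_j,\ \Xi_k+\lambda_kU_j\big),\qquad n=kp+j .$$
Then $\|d_n\|=O(\delta_k)$, so $\sum\|d_n\|^2<\infty$. The last coordinate increases to infinity. Direct substitution gives
$$g_n=\big(\lambda\delta_k\zeta_n+(\delta_{k-1}-\delta_k)\rho_n,\ \eta\delta_kw_j,\ -\lambda_k\big),$$
where $\rho_n=\zeta_{kp}$ for $j=1$, $\rho_n=\alpha\zeta_{kp}$ for $j=2$, and $\rho_n=0$ otherwise.

Given $\eta$, choose $k_0$ so large that both sequences $\varepsilon_k=\delta_{k-1}-\delta_k$ and $\varepsilon_k=\lambda_k$ satisfy
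$$|\varepsilon_k|\le\eta\delta_k,\qquad|\varepsilon_k-\varepsilon_l|\le\eta|\delta_k-\delta_l|.$$
The second inequality follows by comparing derivatives with respect to $k$.

*Interpolation.* For $n=kp+j$ and $n'=lp+j'$, put $D=|\delta_k\zeta_n-\delta_l\zeta_{n'}|$. If $n\equiv n'\pmod{qp}$, then $|\delta_k-\delta_l|\lesssim D$. Otherwise the rays are distinct and $\delta_k+\delta_l\lesssim D$. Thus every fixed $qp$-periodic sequence $\pi_n$ satisfies
$$|\delta_k\pi_n-\delta_l\pi_{n'}|\lesssim D,\qquad|\varepsilon_k\pi_n-\varepsilon_l\pi_{n'}|\lesssim\eta D,$$
with constants independent of $\eta$ and $k_0$. The last coordinates of $x_n$ and $g_n$ are both nondecreasing in $n$. Hence
$$\langle g_n-g_{n'},x_n-x_{n'}\rangle\ge(\operatorname{Re}\lambda-C\eta)D^2,\qquad\|g_n-g_{n'}\|\lesssim D .$$
For $s=(0,-R,0)$ we likewise have $\|g_n\|\lesssim\delta_k$ and
$$\langle g_n,x_n-s\rangle\ge(\operatorname{Re}\lambda-C\eta)\delta_k^2|\zeta_n|^2+\eta\delta_kw_j(R+\eta\delta_kb_j)-\lambda_k\Xi_{k+1}.$$

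Fix $\eta$ with $C\eta<\operatorname{Re}\lambda$, and then fix $k_0$. Since $\lambda_k\Xi_{k+1}=O(\delta_k)$, the last two terms have a nonnegative sum for all $n$ when $R$ is large.

It follows that, for some $\gamma>0$, the pairs $(x_n,g_n)$, $n\ge1$, together with $(s,0)$, satisfy the inequality of Definition 2.1. Equivalently, the map $x_n\mapsto x_n-2\gamma g_n$, $s\mapsto s$ is nonexpansive. Let $\mathcal T$ be a nonexpansive extension to $\mathbb R^4$. Then $F=(I-\mathcal T)/(2\gamma)$ is $\gamma$-inverse strongly monotone, $F(s)=0$ and $F(x_n)=g_n$. By (4), $\{x_n\}$ is an orbit of Algorithm 3.2. □

## 4. Conclusion

For solvable split problems given by subdifferentials, the multi-step inertial proximal point algorithm converges weakly under (C0) alone, with objective gap $o(1/n)$, whatever the signs of the parameters. For other inverse strongly monotone operators we retain (C2), and we require nonnegative parameters or a Lipschitz derivative. Example 3.9 shows that this last requirement cannot simply be omitted, so the theorem of [1] does not hold in its stated generality.

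## REFERENCES

[1] T. V. H. Phan, "Multi-step inertial proximal point algorithm for the split common solution problem of monotone operator equations," *TNU Journal of Science and Technology*, 2025, doi: 10.34238/tnu-jst.12632.

[2] B. Martinet, "Régularisation d'inéquations variationnelles par approximations successives," *Revue Française d'Informatique et de Recherche Opérationnelle*, vol. 4, pp. 154–158, 1970.

[3] F. Alvarez, "On the minimizing property of a second order dissipative system in Hilbert spaces," *SIAM Journal on Control and Optimization*, vol. 38, pp. 1102–1119, 2000.

[4] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Analysis*, vol. 9, pp. 3–11, 2001.

[5] H. Attouch and A. Cabot, "Convergence rates of inertial forward-backward algorithms," *SIAM Journal on Optimization*, vol. 28, pp. 849–874, 2018.

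[6] P. L. Combettes and L. E. Glaudin, "Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods," *SIAM Journal on Optimization*, vol. 27, pp. 2356–2380, 2017.

[7] J. Liang, J. Fadili, and G. Peyré, "A multi-step inertial forward–backward splitting method for non-convex optimization," arXiv:1606.02118, 2016.

[8] C. Zhang, Q. L. Dong, and J. Chen, "Multi-step inertial proximal contraction algorithms for monotone variational inclusion problems," *Carpathian Journal of Mathematics*, vol. 36, pp. 159–177, 2020.

[9] O. S. Iyiola and Y. Shehu, "Convergence results of two-step inertial proximal point algorithm," *Applied Numerical Mathematics*, vol. 182, pp. 57–75, 2022.

[10] S. H. Nguyen, M. T. Truong, and T. V. H. Phan, "Inertial proximal point algorithm for the split common solution problem of monotone operator equations," *Computational and Applied Mathematics*, vol. 42, 2023, Art. no. 303.

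[11] S. Reich, M. T. Truong, and T. V. H. Phan, "Inertial proximal point algorithms for solving a class of split feasibility problems," *Journal of Optimization Theory and Applications*, vol. 200, pp. 951–977, 2024.

[12] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[13] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, pp. 77–108, 1934.

[14] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Mathematics of Computation*, vol. 43, pp. 491–499, 1984.

[15] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Mathematica*, vol. 5, pp. 299–308, 1971.
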